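# A short proof of Zeugmann's theorem on recursive optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeugmann (1988) considered complexity measures in which the cost of a computation is at least its output. For each such measure he exhibited a class of recursive functions whose fastest programs, modulo an operator looking one argument ahead, can be finitely identified, although no recursive factor $h(x,y)$ makes all its members even weakly optimal. We give a short self-contained proof. The required function is a sum of corrections, each nonzero at one argument at most, and its faster programs compute tails of that sum. The argument applies without change when $h$ is replaced by any general recursive operator without look-ahead. It therefore also proves a second theorem of the same paper.

## 1. Introduction

A recursive optimizer for a class of functions produces, for each member of the class, a program that is fastest up to a prescribed recursive factor. Alton [1] showed that such optimizers do not exist in general. Zeugmann [11] showed that they can exist for classes of arbitrarily complex functions, provided the factor is an operator. His main result [11, Theorem 4.4] concerns measures in which cost bounds output. It gives a class that has an optimizer modulo a very simple operator and yet contains, for every recursive $h$, a function with $h$-speed-up. Related questions are surveyed in [12].

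This theorem implies Blum's Speed-up Theorem [3] for those measures, so a self-contained proof has to construct a speedable function. The proof in [11], the only one known to us, adapts the construction of Young [9] (see also [5, Chapter 12], and [8] for a survey). It maintains a history of cancelled indices for each level of speed-up and proves that the histories eventually agree. It then repairs the remaining errors with finite tables and iterates the speed-up to obtain infinitely many faster programs.

Here one formula replaces these steps. Each index $i$ contributes a single correction $g_i$, which is the same at all levels and is nonzero at most once. The function to be constructed is the sum of the corrections and its own cost at the preceding argument. Omitting finitely many corrections beyond a sufficiently large point plainly leaves the sum unchanged, and every such point gives a faster program.

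The proof simplifies the method of Blum and Young and retains its basic ideas. Diagonalizing against each index at most once, and using programs that ignore small indices after a switching point, go back to Blum [3]. Taking the costs of those programs as the bounds for diagonalization, by means of the Recursion Theorem, is due to Young [9]. The function class is the one used in [11], where it is attributed to Case and Ngo-Manguelle [4]. The easy positive half of the theorem is proved as in [11]. What we add is the additive construction and its extension to operators without look-ahead.

Section 2 fixes the terminology. Section 3 contains two elementary facts, Section 4 the main results, and Section 5 the proofs.

## 2. Basic definitions and notations

Let $\mathbb N=\{0,1,2,\dots\}$, and let $R$ and $R^2$ be the sets of recursive functions of one and two variables. We abbreviate "for all but finitely many arguments" by a.e. and "for infinitely many arguments" by i.o.

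A *complexity measure* $(\varphi,\Phi)$ consists of an acceptable Gödel numbering $\varphi$ and partial recursive functions $\Phi_i$ such that $\Phi_i$ has the same domain as $\varphi_i$ and the predicate $\Phi_i(x)\le y$ is decidable in $i,x,y$. It has *property* $(+)$ if $\varphi_i(x)\le\Phi_i(x)$ whenever these values are defined. If $\varphi_i=f$, we call $i$ a *program* for $f$.

We use only two results of recursion theory. Both hold in every acceptable numbering (cf. [6, 7]). Let $c_3$ be a recursive bijection from $\mathbb N^3$ onto $\mathbb N$.

- *The $s$-$m$-$n$ Theorem, with padding.* There is a one-one recursive function $s$ such that $\varphi_{s(b,n,m)}(x)=\varphi_b(c_3(n,m,x))$ for all $b,n,m,x$.
- *The Recursion Theorem.* For every partial recursive $\psi$ of two variables there is a $b$ such that $\varphi_b(z)=\psi(b,z)$ for all $z$.

A *general recursive operator* $\mathcal O$ is realized by a machine that reads values of a function $g$ and computes values $\mathcal O(g,x)$, and it maps total functions to total functions. Let $\Delta\mathcal O(g,x)$ be the least $n$ such that $g(0),\dots,g(n)$ are defined and suffice for the machine to compute $\mathcal O(g,x)$. If there is no such $n$, put $\Delta\mathcal O(g,x)=\infty$. The classes $\Omega_{\mathrm{id}}$ and $\Omega_{\mathrm{id}+1}$ consist of the general recursive operators realizable with $\Delta\mathcal O(g,x)\le x$ and $\Delta\mathcal O(g,x)\le x+1$, respectively, for all total $g$ and all $x$. A function $h\in R^2$ is identified with the operator $\mathcal O(g,x)=h(x,g(x))$, which belongs to $\Omega_{\mathrm{id}}$.

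For $\mathcal O\in\Omega_{\mathrm{id}}$ and total $g$, the value $\mathcal O(g,x)$ can be computed by applying $\mathcal O$ to the function with values $g(0),\dots,g(x),0,0,\dots$. We use the same rule to evaluate $\mathcal O(g,x)$ for partial $g$. It converges if and only if $g(0),\dots,g(x)$ are defined.

The next two definitions follow [11]; see also [1, 2, 10].

**Definition 2.1.** Let $\mathcal O$ be a general recursive operator, and let $i$ be a program for $f\in R$.

(A) The program $i$ is *weakly $\mathcal O$-optimal* if all but finitely many programs $j$ for $f$ satisfy $\Phi_i(x)\le\mathcal O(\Phi_j,x)$ i.o. The function $f$ is *weakly $\mathcal O$-optimal* if it has such a program.

(B) The program $i$ is an *absolute $\mathcal O$-compression index* of $f$ if the following holds for all $j$ and $x$, with $M=\max\{i,x\}$: whenever $\varphi_j(y)=f(y)$ for all $y\le\Delta\mathcal O(\Phi_j,M)$, we have $\Phi_i(x)\le\mathcal O(\Phi_j,M)$.

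**Definition 2.2.** A partial recursive strategy *finitely identifies* $U\subseteq R$ if, for every $f\in U$, its outputs on the successive initial segments of $f$ are all defined, converge to a program for $f$, and never change after two consecutive outputs agree. We write $U\in\mathcal O\text{-FINWOPT}(\varphi,\Phi)$ if some such strategy always converges on $U$ to weakly $\mathcal O$-optimal programs. We write $U\in\mathcal O\text{-FINACOMP}(\varphi,\Phi)$ if some such strategy always converges on $U$ to absolute $\mathcal O$-compression indices.

## 3. Basic results

Throughout, we work with the class and the operator

$$U^{(\varphi,\Phi)}=\{f\in R\mid \varphi_{f(0)}=f \text{ and } \Phi_{f(0)}(x)\le f(x+1)\text{ for all }x\},$$

$$\mathcal O^*(g,x)=\max\{g(z)\mid z\le x+1\}.$$

Clearly $\mathcal O^*\in\Omega_{\mathrm{id}+1}$. A member of $U^{(\varphi,\Phi)}$ displays one of its programs and, one argument late, a bound on the cost of that program. This gives the positive half of the theorem.

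**Proposition 3.1.** *If $(\varphi,\Phi)$ has property $(+)$, then $U^{(\varphi,\Phi)}\in\mathcal O^*\text{-FINACOMP}(\varphi,\Phi)$.*

The two notions of a fastest program are related as follows.

**Proposition 3.2.** *For every complexity measure and every general recursive operator $\mathcal O$, an absolute $\mathcal O$-compression index is a weakly $\mathcal O$-optimal program.*

## 4. Main results

The negative half rests on the following theorem, which does not need property $(+)$.

**Theorem 4.1.** *Let $(\varphi,\Phi)$ be a complexity measure and let $\mathcal O\in\Omega_{\mathrm{id}}$. There is a function $f\in U^{(\varphi,\Phi)}$ such that, for every program $i$ for $f$, infinitely many programs $j$ for $f$ satisfy*
$$\Phi_i(x)>\mathcal O(\Phi_j,x)\quad\text{a.e.}$$
*Thus $f$ is not weakly $\mathcal O$-optimal.*

Taking $\mathcal O(g,x)=t(x)$ with $t\in R$ shows that $U^{(\varphi,\Phi)}$ contains arbitrarily complex functions. Taking $\mathcal O=h\in R^2$ gives Zeugmann's theorem.

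**Theorem 4.2** ([11, Theorem 4.4]). *Let $(\varphi,\Phi)$ be a complexity measure with property $(+)$. Then $U^{(\varphi,\Phi)}\in\mathcal O^*\text{-FINACOMP}(\varphi,\Phi)$, where $\mathcal O^*\in\Omega_{\mathrm{id}+1}$, while for every $h\in R^2$ some member of $U^{(\varphi,\Phi)}$ is not weakly $h$-optimal. In particular, $U^{(\varphi,\Phi)}\notin h\text{-FINWOPT}(\varphi,\Phi)$ for every $h\in R^2$.*

The negative half of [11, Theorem 4.3] was derived there by a separate argument, using results of [10] on consistent identification. It is now a further consequence of Theorem 4.1, and it extends from absolute compression indices to weakly optimal programs.

**Corollary 4.3.** *For every complexity measure $(\varphi,\Phi)$ and every $\mathcal O\in\Omega_{\mathrm{id}}$, the class $U^{(\varphi,\Phi)}$ belongs neither to $\mathcal O\text{-FINWOPT}(\varphi,\Phi)$ nor to $\mathcal O\text{-FINACOMP}(\varphi,\Phi)$.*

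For measures with property $(+)$, Propositions 3.1 and 3.2 show that $\Omega_{\mathrm{id}}$ cannot be replaced by $\Omega_{\mathrm{id}+1}$ in Theorem 4.1.

## 5. Proofs

**Proof of Proposition 3.1.** On every initial segment of $f$ the strategy outputs $e=f(0)$. Let $f\in U^{(\varphi,\Phi)}$ and $M=\max\{e,x\}$, and suppose that $\varphi_j$ agrees with $f$ up to $\Delta\mathcal O^*(\Phi_j,M)$. This bound is at least $M+1$, since $\mathcal O^*(g,M)$ depends on $g(M+1)$. Hence, by $(+)$,
$$\Phi_e(x)\le f(x+1)=\varphi_j(x+1)\le\Phi_j(x+1)\le\mathcal O^*(\Phi_j,M).\qquad\square$$

**Proof of Proposition 3.2.** If $\varphi_j=f$, the premise in Definition 2.1(B) holds for every $x$. So $\Phi_i(x)\le\mathcal O(\Phi_j,x)$ for all $x\ge i$. $\square$

**Proof of Theorem 4.1.** Let $b$ be a parameter, to be fixed below, and put $q(n,m)=s(b,n,m)$ and $e=q(0,0)$. For $i<x$ define

$$t_i(x)=\max_{m<x}\ \mathcal O(\Phi_{q(i+1,m)},x),$$

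$$g_i(x)=\begin{cases}\varphi_i(x)+1&\text{if $x$ is the least $y>i$ with }\Phi_i(y)\le t_i(y),\\ 0&\text{otherwise.}\end{cases}$$

To compute $g_i(x)$, first compute $t_i(y)$ for $i<y\le x$ and then decide the inequalities. The value $\varphi_i(x)$ is needed only if $\Phi_i(x)\le t_i(x)$, in which case it is defined. Since $\mathcal O\in\Omega_{\mathrm{id}}$, it follows that

$$g_i(x)\text{ is defined if }\varphi_{q(i+1,m)}(y)\text{ is defined for all }m<x\text{ and }y\le x.\tag{1}$$

The right-hand side of the next formula is partial recursive in $b,n,m,x$, empty sums being $0$. By the Recursion Theorem we can therefore fix $b$ so that, for all $n,m,x$,

$$\varphi_{q(n,m)}(x)=\begin{cases}e&\text{if }x=0,\\[2pt] \Phi_e(x-1)+\sum_{0\le k<x}g_k(x)&\text{if }0<x\le m,\\[2pt] \Phi_e(x-1)+\sum_{n\le k<x}g_k(x)&\text{if }x>m.\end{cases}\tag{2}$$

**Claim 1.** *All the functions $\varphi_{q(n,m)}$ are total.*

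They are all defined at $0$. Let $x>0$, and assume that they are all defined below $x$. Then $\Phi_e(x-1)$ is defined, so it suffices to show that $g_i(x)$ is defined for every $i<x$. If not, take the largest $i<x$ for which it is undefined. For every $m<x$, the last line of (2) shows that $\varphi_{q(i+1,m)}(x)$ is defined, because it involves only the $g_k(x)$ with $i<k<x$. By (1), $g_i(x)$ is then defined, a contradiction. This proves Claim 1.

In particular, $t_i(x)$ and $g_i(x)$ are defined whenever $i<x$. Put $f=\varphi_e$. By (2),

$$f(0)=e,\qquad f(x)=\Phi_e(x-1)+\sum_{k<x}g_k(x)\quad(x>0).\tag{3}$$

Thus $f\in U^{(\varphi,\Phi)}$.

**Claim 2.** *Let $\varphi_i=f$. For every sufficiently large $m$, the number $j=q(i+1,m)$ is a program for $f$, and $\Phi_i(x)>\mathcal O(\Phi_j,x)$ a.e.*

Each of $g_0,\dots,g_i$ is nonzero at one argument at most. Let $m$ be so large that all of them vanish beyond $m$. Then the terms of (3) that are omitted in (2) for $n=i+1$ are zero. Hence $\varphi_j=f$.

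Suppose that $\Phi_i(x)\le t_i(x)$ for some $x>i$. At the least such $x$, equation (3) gives
$$f(x)\ge g_i(x)=\varphi_i(x)+1=f(x)+1,$$
which is impossible. Consequently,
$$\Phi_i(x)>t_i(x)\ge\mathcal O(\Phi_j,x)\qquad\text{for all }x>\max\{i,m\}.$$
This proves Claim 2.

Since $q$ is one-one, different values of $m$ give different programs $j$. The theorem follows. $\square$

**Proof of Theorem 4.2.** The first assertion is Proposition 3.1. The others follow from Theorem 4.1, because every $h\in R^2$ is an operator in $\Omega_{\mathrm{id}}$. $\square$

**Proof of Corollary 4.3.** The function given by Theorem 4.1 has no weakly $\mathcal O$-optimal program. By Proposition 3.2 it has no absolute $\mathcal O$-compression index either. $\square$
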